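\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\setlist[enumerate]{label=(\roman*)}

\title{The Global Optimization Geometry of Deep Linear Neural Networks\\ with a Shifted Balancing Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep linear networks trained with a balancing regularizer whose target is shifted by multiples of the identity. The shift is specified by assigning a height to each layer. For every smooth loss, every choice of heights and every positive regularization weight, the regularizer preserves the optimal outputs and creates no critical points. For the squared error there are no spurious local minima, and we determine exactly when all saddles are strict, with no assumption on the depth, the widths or the data. The criterion is one inequality between integers, and it depends on the heights only through the set of lowest layers. In particular, all saddles are strict for all widths and data if and only if no layer other than the first or the last is lowest. For one explicit choice of heights, a deep network has the same second-order critical outputs as a shallow one for every smooth loss, and the negative curvature at its squared error saddles is at least inversely proportional to the depth.
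\end{abstract}

\section{Introduction}

A linear neural network computes a product of weight matrices. Adding layers does not enlarge the set of maps that it can represent, but it does change the training problem. Such networks are therefore a standard model for isolating the effect of depth on optimization.

One line of work studies the \emph{landscape} of the squared error loss. With two weight matrices, every critical point is a global minimum or has a direction of negative curvature. Kawaguchi~\cite{kawaguchi} proved this under rank and spectral assumptions. Zhu, Soudry, Eldar and Wakin~\cite{zhu} needed only that the input matrix $X$ has full row rank. Their tool was the regularizer
\begin{equation}\label{eq:old}
\|W_2^\T W_2-W_1XX^\T W_1^\T\|_F^2 ,
\end{equation}
which has three properties: it preserves the optimal value, it creates no critical points, and all the saddles that it leaves are strict. With three or more matrices, the loss has saddles at which the Hessian is positive semidefinite (PSD)~\cite{kawaguchi}. These were classified in~\cite{achour}. Applying the penalty \eqref{eq:old} to each pair of adjacent layers does not remove them, since the Hessian still vanishes at the origin. Weight decay changes the optimum and can introduce spurious local minima~\cite{chen}.

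A second line of work studies \emph{trajectories}. The imbalances $W_{l+1}^\T W_{l+1}-W_lW_l^\T$ are conserved by gradient flow~\cite{arora,du}, and suitably imbalanced initializations give convergence guarantees~\cite{wu,min,mamun}. Such results control particular trajectories, and the non-strict saddles remain in the objective.

In this paper we ask which non-strict saddles survive when the regularizer \eqref{eq:old} aims at a nonzero imbalance. We give layer $l$ a height $h_l$ and penalize the distance of the $l$-th imbalance from $(h_{l+1}-h_l)I$. The new penalty has non-optimal critical points of its own, and its target may be unattainable. Nevertheless, the first two properties of \eqref{eq:old} always persist, and we find a necessary and sufficient condition for the third. The heights $(0,1,\dots,1,0)$ satisfy it for every network and every data set. Table~\ref{tab} compares these results with earlier ones.

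\begin{table}[ht]
\centering\small
\caption{Landscape results for the squared error loss of a linear network with $L$ weight matrices. ``Generic'' data satisfy full-rank and distinct-eigenvalue assumptions.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c|c|c}
\hline
result & $L$ & regularizer & data & \begin{tabular}{@{}c@{}}no spurious\\ local minima\end{tabular} & strict saddle property\\
\hline\hline
\cite{zhu} & $2$ & none, or \eqref{eq:old} & $X$ of full row rank & yes & yes\\
\cite{kawaguchi,achour} & $\ge3$ & none & generic & yes & no\\
\cite{chen} & $\ge3$ & weight decay & $X=I$ & no & for generic decay\\
\hline
Theorem~\ref{thm:class} & any & any heights & any & yes & exact criterion\\
Theorem~\ref{thm:special} & $\ge3$ & $(0,1,\dots,1,0)$ & any & yes & yes, with a bound\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes notation and terminology. Section~\ref{sec:main} states the results and relates them to earlier work. Section~\ref{sec:proofs} proves them, with the longer lemmas deferred to the appendices.

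\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $[L]=\{1,\dots,L\}$. A network is a tuple $W=(W_1,\dots,W_L)$ with $L\ge2$, $W_l\in\R^{d_l\times d_{l-1}}$ and all $d_l\ge1$. We call $W_l$ \emph{layer} $l$ and $\R^{d_l}$ \emph{space} $l$. We write $W_{j:i}=W_j\cdots W_i$, and an empty product is the identity. Matrices and tuples carry the Frobenius inner product. The spectral norm, the $k$-th largest singular value and the pseudoinverse of $P$ are $\|P\|$, $\sigma_k(P)$ and $P^+$. The Hessian quadratic form of $F$ is written $\nabla^2F(W)[\Delta]$.

\subsection{Strict saddle property}

\begin{defi}[Types of critical points]
A critical point of a twice continuously differentiable function is \emph{second-order critical} if its Hessian is PSD, and is a \emph{strict saddle} otherwise. A \emph{non-strict saddle} is a second-order critical point that is not a local minimum. A local minimum is \emph{spurious} if it is not global.
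\end{defi}

\begin{defi}[Strict saddle property]
A function has the \emph{strict saddle property} if it has no non-strict saddles.
\end{defi}

The following known result connects this property to gradient descent.

\begin{thm}[\cite{absil,lee}]\label{thm:gd}
Let $F:\R^n\to\R$ be analytic, let $\Omega$ be open, and let $\eta>0$. Suppose that on $\Omega$ we have $\eta\|\nabla^2F\|<1$, and that the map $x\mapsto x-\eta\nabla F(x)$ sends $\Omega$ into $\Omega$ and lowers $F$ by at least $\frac\eta2\|\nabla F(x)\|^2$. Then every bounded sequence of iterates in $\Omega$ converges to a critical point. The initial points in $\Omega$ whose iterates converge to a strict saddle in $\Omega$ form a null set.
\end{thm}

\section{Global Optimality in Deep Linear Networks}\label{sec:main}

Let $X\in\R^{d_0\times N}$ have rank $d_0'\ge1$, and let $\ell:\R^{d_L\times N}\to\R$ be twice continuously differentiable. The \emph{output} of a network is $W_{L:1}X$, and the training objective is
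\[
f(W)=\ell(W_{L:1}X).
\]
The \emph{squared error} is the case $\ell(Z)=\frac12\|Z-Y\|_F^2$. The largest possible rank of an output is $r=\min(d_0',d_1,\dots,d_L)$.

Given \emph{heights} $h\in\R^L$, define
\begin{align*}
R_1&=W_2^\T W_2-W_1XX^\T W_1^\T-(h_2-h_1)I,\\
R_l&=W_{l+1}^\T W_{l+1}-W_lW_l^\T-(h_{l+1}-h_l)I,\qquad 2\le l\le L-1,
\end{align*}
and $\rho(W)=\sum_{l=1}^{L-1}\|R_l\|_F^2$. Let $\rho^\star=\inf\rho$, and let $\cM$ be the set of global minima of $\rho$. For $\mu>0$ we consider
\begin{equation}\label{eq:g}
g(W)=f(W)+\frac\mu4\big(\rho(W)-\rho^\star\big).
\end{equation}
The constant $\rho^\star$ only normalizes the optimal value. It can be positive, because the widths may not allow $R_l=0$. For $L=2$ and $h=0$, the function $\rho$ is \eqref{eq:old}.

\subsection{Main results}

The first theorem says that the regularizer only selects among the critical points of $f$, however small or large $\mu$ is.

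\begin{thm}\label{thm:select}
For every loss $\ell$, every $h\in\R^L$ and every $\mu>0$:
\begin{enumerate}
\item every output of the network is the output of a point of $\cM$, so $\inf g=\inf f$ and the global minima of $g$ and $f$ have the same set of outputs;
\item $W$ is critical for $g$ if and only if it is critical for both $f$ and $\rho$;
\item $W$ is second-order critical for $g$ if and only if it is second-order critical for $f$ and lies in $\cM$.
\end{enumerate}
\end{thm}

It remains to decide whether $\cM$ contains a non-strict saddle of $f$. Let
\[
h_{\min}=\min_l h_l,\qquad S=\{l\in[L]:h_l=h_{\min}\},\qquad s=\min S,\qquad t=\max S.
\]
We call the layers in $S$ the \emph{lowest} layers. The numbers
\[
p=d_0'-\min(d_0',d_1,\dots,d_{s-1}),\qquad q=d_L-\min(d_t,\dots,d_L)
\]
count the input directions that must be lost before the first lowest layer and the output directions that cannot be reached from the last one. In particular, $p=0$ if $s=1$ and $q=0$ if $t=L$. Set
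\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\min(p,q),&|S|=1,\\ p+q,&|S|=2,\\ \infty,&|S|\ge3.\end{cases}
\end{equation}
Our main result is the following classification.

\begin{thm}\label{thm:class}
Consider the squared error with arbitrary widths, data, heights and $\mu>0$. Let $m=\rank(YX^\T)$. Then:
\begin{enumerate}
\item $g$ has no spurious local minima;
\item for an integer $k\ge0$, $g$ has a non-strict saddle whose output has rank $k$ if and only if $m-\kappa\le k<\min(m,r)$.
\end{enumerate}
Consequently, $g$ has the strict saddle property if and only if $m=0$ or
\begin{equation}\label{eq:criterion}
\kappa\le\max(m-r,0).
\end{equation}
\end{thm}

The proof shows that a rank-deficient network in $\cM$ can hide a residual from the Hessian only if the residual has rank at most $\kappa$. Neither the size of the shift nor the order of the higher layers matters. The unshifted regularizer has $S=[L]$, so it has $\kappa=0$ when $L=2$ and $\kappa=\infty$ when $L\ge3$. Formula \eqref{eq:kappa} thus accounts both for the success of \eqref{eq:old} and for the failure of its direct extension.

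\begin{cor}\label{cor}
Consider the squared error and any $\mu>0$.
\begin{enumerate}
\item Given $h$, the function $g$ has the strict saddle property for all widths and all data if and only if $S\subseteq\{1,L\}$.
\item If $m=\min(d_0',d_L)$, then $g$ has the strict saddle property whenever $h$ has a unique smallest entry. This covers almost every $h$.
\item Suppose that \eqref{eq:criterion} holds. For every $c>0$ there is $\eta_0>0$ such that gradient descent on $g$, with any fixed step $0<\eta<\eta_0$, converges to a global minimum of both $g$ and $f$ from almost every point of $\{g<c\}$.
\end{enumerate}
\end{cor}

A simple choice that satisfies (i) is $h^\circ=(0,1,\dots,1,0)$. Expanding the squares shows that, up to a constant, it adds
\[
2\big(\|W_1X\|_F^2-\|W_2\|_F^2-\|W_{L-1}\|_F^2+\|W_L\|_F^2\big)
\]
to the unshifted $\rho$. It therefore amounts to weight decay on the two outer layers and negative weight decay on their neighbors.

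\begin{thm}\label{thm:special}
Let $L\ge3$, $h=h^\circ$ and $\mu>0$.
\begin{enumerate}
\item For every loss $\ell$, the second-order critical points of $g$ have the same set of outputs as those of the two-layer network with widths $(d_0,r,d_L)$, loss $\ell$ and regularizer \eqref{eq:old}.
\item Consider the squared error with $m\ge1$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the nonzero singular values of $YX^+X$. Let $\delta$ be the distance from $\lambda_{\min(m,r)}$ to the nearest different number in $\{0,\lambda_1,\dots,\lambda_m\}$. Every critical point of $g$ that is not a global minimum satisfies
\begin{equation}\label{eq:curv}
\lambda_{\min}\big(\nabla^2g(W)\big)\le-\min\big\{1,\sigma_{d_0'}(X)^2\big\}\,\min\Big\{\frac{\mu}{L-2},\,\delta\Big\}.
\end{equation}
\end{enumerate}
\end{thm}

By part (i), any guarantee on the outputs of second-order critical points of the two-factor problem, for instance in low-rank matrix recovery, holds at every depth. With $\mu=L-2$, the bound in part (ii) does not depend on the depth.

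\subsection{Connection to previous work on linear neural networks}

For $L=2$ and $h=0$, Theorems~\ref{thm:select} and~\ref{thm:class} give the three properties of \eqref{eq:old} proved in~\cite{zhu}. The rank assumption made there is removed by an elementary change of variables. The substance of our results is the case $L\ge3$.

The closest result in that case is due to Achour, Malgouyres and Gerchinovitz~\cite[Theorem 1]{achour}. For generic data, they show that a critical point of $f$ of rank $k<r$ is a non-strict saddle exactly when it gives the best rank-$k$ fit and is \emph{tightened}, which is a condition on the ranks of partial products. They also show that such points exist for every $k<r$. Condition \eqref{eq:tight} below is a version of theirs. We determine, for all data, which of these saddles a shift removes. The comparison of critical points in weight space with those on a manifold of matrices of fixed rank follows~\cite{trager,bah}.

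Min, Vidal and Mallada~\cite{min} derive convergence rates for gradient flow from semidefinite imbalances that change sign at most once, and~\cite{mamun} shows that their bound is sharp. Scalar imbalances also appear in exactly solvable two-layer dynamics~\cite{domine}. The idea that imbalance keeps partial products nondegenerate comes from this literature. Our criterion concerns the whole landscape, and it covers every sign pattern, bottlenecks, and imbalances that no network attains.

The function $\rho$ is the squared norm of a shifted moment map. The Morse theory of such functions goes back to Kirwan~\cite{kirwan} and Ness~\cite{ness}. For complex quiver representations, King~\cite{king} related the shift to a stability condition. Harada and Wilkin~\cite{harada} showed that critical points split into pieces of constant slope and identified the Morse strata with the Harder--Narasimhan strata. Lemmas~\ref{lem:strands}--\ref{lem:levels} are an explicit real version of that picture for a chain, and we prove them directly. Lindsey and Menon~\cite{lindsey} applied this theory to deep linear networks, using the unshifted map on fibers of full rank. To our knowledge, the effect of the shift on the saddles of a training loss has not been determined before.

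Two more obvious penalties each lose one of the three properties. First, one could push the inner layers toward orthogonality. Take widths $(2,1,1,2)$, $X=I$, $Y=e_2e_2^\T$ and the penalty $\frac\mu4(W_2^2-1)^2$. The non-optimal point $W_2=0$, $W_3=W_1^\T=ce_1$ is second-order critical whenever $c^4\ge\mu$. Second, one could push the inner layers toward the identity. The scalar objective $\frac12(w_3w_2w_1-1)^2+\frac\mu2(w_2-1)^2$ is critical at $w_2=0$, $w_1w_3=-\mu$, where the loss itself is not.

\section{Proof of Main Results}\label{sec:proofs}

As in~\cite{zhu}, we first whiten the input. Let $X=U\Sigma V^\T$ be a reduced SVD. Both $f$ and $\rho$ depend on $W_1$ only through $W_1U\Sigma$. The map $W_1\mapsto W_1U\Sigma$ is linear and onto, so it preserves and reflects critical points, second-order critical points, and local and global minima. After replacing $\ell$ by $P\mapsto\ell(PV^\T)$, we may assume that
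\[
X=I,\qquad d_0=d_0',\qquad f(W)=\ell(P),\quad\text{where } P=W_{L:1}.
\]
For the squared error, this replaces $Y$ by $YV$ and adds a constant. The matrix $YV$ has rank $m$ and nonzero singular values $\lambda_1,\dots,\lambda_m$. We use these coordinates unless we say otherwise.

\subsection{Proof of Theorem~\ref{thm:select}}

Put $R_0=0$ and $R_L=0$. At a given $W$, define a self-adjoint operator on tuples by
\[
(\cR\Delta)_l=\Delta_lR_{l-1}-R_l\Delta_l .
\]
If $\dot R_l$ denotes the derivative of $R_l$ along $\Delta$, direct differentiation gives
\begin{equation}\label{eq:derivs}
\tfrac14\nabla\rho(W)=\cR W,\qquad
\tfrac14\nabla^2\rho(W)[\Delta]=\langle\Delta,\cR\Delta\rangle+\tfrac12\sum_{l=1}^{L-1}\|\dot R_l\|_F^2 .
\end{equation}

For square matrices $B_l$ with $B_0=0$ and $B_L=0$, the curve $(e^{\tau B_l}W_le^{-\tau B_{l-1}})_l$ has constant product. Its velocity at $\tau=0$ is $\Gamma_W(B)=(B_lW_l-W_lB_{l-1})_l$. Hence
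\begin{equation}\label{eq:inv}
\langle\nabla f(W),\Gamma_W(B)\rangle=0\qquad\text{for all $W$ and $B$.}
\end{equation}
Since $\nabla\rho=-4\Gamma_W(R)$, the gradients of $f$ and $\rho$ are orthogonal. This is the conservation law of~\cite{arora,du}, and it proves (ii).

The orthogonal complement of all the directions $\Gamma_W(B)$ is
\[
\cN=\{\Delta:\ \Delta_lW_l^\T=W_{l+1}^\T\Delta_{l+1}\text{ for }1\le l\le L-1\}.
\]
On $\cN$ every $\dot R_l$ vanishes, so
\begin{equation}\label{eq:normal}
\tfrac14\nabla^2\rho(W)[\Delta]=\langle\Delta,\cR\Delta\rangle\qquad(\Delta\in\cN).
\end{equation}

We next describe the critical points of $\rho$. For $0\le a<b\le L+1$, a \emph{strand of type $(a,b)$} consists of unit vectors $z_l\in\R^{d_l}$, $a\le l<b$, and weights $w_l>0$, $a<l<b$, such that
\begin{equation}\label{eq:strand}
W_lz_{l-1}=w_lz_l,\qquad W_l^\T z_l=w_lz_{l-1}
\end{equation}
for $a<l<b$. We also require $W_a^\T z_a=0$ if $a\ge1$, and $W_bz_{b-1}=0$ if $b\le L$. A strand of type $(0,L+1)$ is \emph{full}.

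\begin{lem}\label{lem:strands}
If $\nabla\rho(W)=0$, there is a family of strands whose vectors form an orthonormal basis of each space $\R^{d_l}$. Each strand in the family has an affine function $\phi$ on $[a,b]$, with slope $\gamma$, such that $R_lz_l=-\gamma z_l$ for $a\le l<b$ and
\begin{equation}\label{eq:chord}
\phi(l)=h_l-w_l^2<h_l\quad(a<l<b),\qquad \phi(l)=h_l\quad(l\in\{a,b\}\cap[L]).
\end{equation}
In particular, $\gamma=0$ if $a=0$ or $b=L+1$.
\end{lem}

The proof is in Appendix~\ref{app:strands}. Each strand is thus a chord, a horizontal ray or a horizontal line below the points $(l,h_l)$. Fix one such family at each critical point of $\rho$. Two of its strands, with types $(a,b)$, $(a',b')$ and slopes $\gamma,\gamma'$, are in \emph{conflict} if
\[
a<a'\le b<b'\qquad\text{and}\qquad\gamma>\gamma'.
\]
A conflict gives negative curvature in a direction along which the loss is constant.

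\begin{lem}\label{lem:conflict}
If two strands are in conflict, there is $\Delta\ne0$ such that $W+\tau\Delta$ has the same product as $W$ for all $\tau$, and $\frac14\nabla^2\rho(W)[\Delta]=-(\gamma-\gamma')\|\Delta\|_F^2$.
\end{lem}

\begin{lem}\label{lem:levels}
All conflict-free critical points of $\rho$ have the same value of $\rho$. Each of them has the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are $r$ disjoint sequences $(z_0,\dots,z_L)$ of basis vectors, called \emph{chains}. Each chain has a parameter $x\ge0$ and satisfies \eqref{eq:strand} for all $l\in[L]$, with $w_l=\sqrt{h_l-h_{\min}+x}$. The full strands are exactly the chains with $x>0$.
\item If a strand of type $(a,b)$ is not full, no $l\in S$ satisfies $a<l<b$.
\item $\dim\ker W_{s-1:1}=p$ and $\dim\ker W_{L:t+1}^\T=q$.
\end{enumerate}
\end{lem}

These two lemmas are proved in Appendices~\ref{app:conflict} and~\ref{app:levels}. We also need a known compactness property (see~\cite{bah,mamun}).

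\begin{lem}\label{lem:compact}
A set of networks on which $\rho$ and $W_{L:1}$ are bounded is bounded.
\end{lem}
\begin{proof}
Otherwise, normalize an unbounded sequence and pass to a limit $\bar W\ne0$. It satisfies $\bar W_{L:1}=0$ and $\bar W_{l+1}^\T\bar W_{l+1}=\bar W_l\bar W_l^\T$ for all $l<L$. The latter equations give $\bar W_{L:1}^\T\bar W_{L:1}=(\bar W_1^\T\bar W_1)^L$, so $\bar W_1=0$. They also show that all layers have equal norm, so $\bar W=0$, a contradiction.
\end{proof}

By Lemma~\ref{lem:compact}, $\rho$ attains its minimum on each nonempty fiber $\{W:W_{L:1}=P\}$. A minimizer is a critical point of $\rho$, because $\nabla\rho$ is the velocity of a curve in the fiber. It is conflict-free by Lemma~\ref{lem:conflict}. By Lemma~\ref{lem:levels}, the minimum value is the same on all fibers, so it equals $\rho^\star$. Since $g\ge f$ with equality exactly on $\cM$, this proves (i). It also shows that
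\begin{equation}\label{eq:M}
\cM\text{ is the set of conflict-free critical points of }\rho .
\end{equation}

For (iii), we must show that the Hessian of $\rho$ cannot mask negative curvature of $f$.

\begin{lem}\label{lem:transfer}
Let $W\in\cM$ be critical for $f$. For every $\Delta$ there is $\Delta''$ with $\|\Delta''\|_F\le\|\Delta\|_F$ and $\nabla^2g(W)[\Delta'']=\nabla^2f(W)[\Delta]$.
\end{lem}
\begin{proof}
Differentiating \eqref{eq:inv} at $W$ shows that every $\Gamma_W(B)$ lies in the kernel of $\nabla^2f(W)$. The orthogonal projection $\Delta'$ of $\Delta$ onto $\cN$ therefore satisfies $\nabla^2f(W)[\Delta']=\nabla^2f(W)[\Delta]$.

Since $\cR W=0$, we have $W_lR_{l-1}=R_lW_l$. It follows that applying $\cR$ to a tuple $\Theta$ replaces each of the matrices $M=\Theta_lW_l^\T$ and $M=W_{l+1}^\T\Theta_{l+1}$ by $MR_l-R_lM$. Hence $\cR$ preserves $\cN$. It is PSD on $\cN$ by \eqref{eq:normal}, because $W$ minimizes $\rho$. So, as $\tau\to\infty$, $e^{-\tau\cR}\Delta'$ converges to the orthogonal projection $\Delta''$ of $\Delta'$ onto $\cN\cap\ker\cR$.

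The linear map $e^{-\tau\cR}:\Theta\mapsto(e^{\tau R_l}\Theta_le^{-\tau R_{l-1}})_l$ fixes $W$ and preserves $f$. It therefore preserves the form $\nabla^2f(W)$, and in the limit $\nabla^2f(W)[\Delta'']=\nabla^2f(W)[\Delta']$. Finally, $\nabla^2\rho(W)[\Delta'']=0$ by \eqref{eq:normal}.
\end{proof}

Let $W$ be second-order critical for $g$. It is critical for $f$ and $\rho$ by (ii), and conflict-free by Lemma~\ref{lem:conflict}. Thus $W\in\cM$ by \eqref{eq:M}, and $\nabla^2f(W)$ is PSD by Lemma~\ref{lem:transfer}. The converse holds because a sum of PSD forms is PSD. This proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:class}}

Let $G=\nabla\ell(P)$, and define
\[
Q(T)=\nabla^2\ell(P)[T]+2\langle G,TP^+T\rangle .
\]
We call $P$ \emph{rank-stationary} if $P^\T G=0$, $GP^\T=0$, and $Q(T)\ge0$ whenever $(I-PP^+)T(I-P^+P)=0$. These are the usual second-order conditions for $\ell$ on the manifold of matrices with the same rank as $P$.

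We will use the following operation. Let $O_0$ and $O_L$ be orthogonal matrices that fix, respectively, the row space and the column space of $P$ pointwise. An \emph{end rotation} replaces $W_1$ by $W_1O_0^\T$ and $W_L$ by $O_LW_L$. It changes neither $P$ nor $\rho$.

\begin{lem}\label{lem:outputs}
Let $\ell$ be any loss and let $\rank P=k\le r$. If $P$ is the product of a second-order critical point of $g$, then
\begin{equation}\label{eq:outputs}
P\text{ is rank-stationary, and either }k=r\text{ or }\rank G\le\kappa .
\end{equation}
The converse holds if $|S|\ge2$ or if $\ell$ is the squared error.
\end{lem}

The proof is in Appendix~\ref{app:outputs}. We now specialize to the squared error, where $G=P-Y$.

Suppose that $P^\T G=0$ and $GP^\T=0$. Then SVDs of $P$ and $-G$ together form an SVD of $Y$, so $\rank G=m-k$. If $k=0$, then $P$ is rank-stationary. If $k\ge1$, we claim that $P$ is rank-stationary exactly when $\|G\|\le\sigma_k(P)$. Put $T_1=(I-PP^+)TP^+P$ and $T_2=PP^+T(I-P^+P)$. Then
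\[
Q(T)=\|T\|_F^2+2\langle G,T_1P^+T_2\rangle\ge\|T_1\|_F^2+\|T_2\|_F^2-2\frac{\|G\|}{\sigma_k(P)}\|T_1\|_F\|T_2\|_F ,
\]
which gives sufficiency. For necessity, let $G\neq0$, take unit vectors with $u^\T Gv=-\|G\|$, and let $u_k,v_k$ be a $k$-th singular pair of $P$. The admissible direction $T=uv_k^\T+u_kv^\T$ has $Q(T)=2-2\|G\|/\sigma_k(P)$.

The rank-stationary matrices are therefore the truncated SVDs of $Y$, of ranks $0\le k\le m$. By Lemma~\ref{lem:outputs}, the products of second-order critical points of $g$ are the truncations with $k\le\min(m,r)$ for which $k=r$ or $m-k\le\kappa$. All these points lie in $\cM$. By the Eckart--Young theorem, they are global minima exactly when $k=\min(m,r)$. Part (ii) therefore follows once (i) is proved.

Suppose that $W$ is a spurious local minimum. Then $W\in\cM$, $k<r$ and $G\ne0$. There are $k$ full strands, so some chain has $x=0$. Its end vectors satisfy $z_0\in\ker P$ and $z_L\in\ker P^\T$. The matrix $G$ defines a nonzero bilinear form on $\ker P^\T\times\ker P$, and a neighborhood of a point in the unit sphere of a subspace spans that subspace. Hence an arbitrarily small end rotation makes $z_L^\T Gz_0\ne0$. The rotated point has the same value of $g$, so it is still a local minimum.

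Now change the weights of this chain to $\pm\sqrt{h_l-h_{\min}+\epsilon}$, using the positive sign in every layer except possibly $s$. This adds $\epsilon z_lz_l^\T$ to both $W_lW_l^\T$ and $W_{l+1}^\T W_{l+1}$, so $\rho$ is unchanged. It adds $\omega z_Lz_0^\T$ to $P$, where $\omega\ne0$ has either sign and tends to zero with $\epsilon$. The loss changes by $\omega z_L^\T Gz_0+\omega^2/2$, which is negative for one sign and all small $\epsilon>0$. This contradiction proves (i).

Finally, an integer $k\ge0$ with $m-\kappa\le k<\min(m,r)$ exists exactly when $m\ge1$ and $\kappa>m-\min(m,r)$. This gives \eqref{eq:criterion}. \qed

\subsection{Proof of Corollary~\ref{cor}}

If $S\subseteq\{1,L\}$, then $\kappa=0$. Otherwise, take widths $(2,1,\dots,1,2)$, $X=I$ and $Y$ of rank one. Then $m=r=1$ and $\kappa\ge1$, so \eqref{eq:criterion} fails. This proves (i). In (ii), we have $\kappa=\min(p,q)\le\min(d_0',d_L)-r=m-r$.

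For (iii) we return to the original coordinates. The function $g$ does not depend on $W_1(I-UU^\T)$, and gradient descent leaves this component fixed. All other components are bounded on $\Omega=\{g<c\}$ by Lemma~\ref{lem:compact}. Hence $\|\nabla g\|_F$ and $\|\nabla^2g\|$ are bounded by some $\Lambda>0$ within distance one of $\Omega$. For $\eta<1/\Lambda$, each step from $\Omega$ has length less than one and, by Taylor's theorem, lowers $g$ by at least $\frac\eta2\|\nabla g\|_F^2$. The iterates are bounded, and their limit points lie in $\Omega$. Theorems~\ref{thm:gd}--\ref{thm:class} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:special}}

The two networks in (i) have the same $r$, and both have $|S|=2$ and $\kappa=0$. Lemma~\ref{lem:outputs} describes their second-order critical products by the same condition, which proves (i).

For (ii), let $W$ be a critical point of $g$ that is not a global minimum. It is critical for both $f$ and $\rho$.

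\emph{Case 1: $W\notin\cM$.} By \eqref{eq:M}, two strands are in conflict. For $h=h^\circ$, equation \eqref{eq:chord} shows that a positive slope requires $a=1$ and is at least $1/(L-2)$. A negative slope requires $b=L$ and is at most $-1/(L-2)$. Conflicting strands have $a\ne a'$ and $b\ne b'$, so their slopes are neither both positive nor both negative. Thus $\gamma-\gamma'\ge1/(L-2)$, and Lemma~\ref{lem:conflict} gives $\lambda_{\min}(\nabla^2g(W))\le-\mu/(L-2)$.

\emph{Case 2: $W\in\cM$.} The first and last partial gradients of $f$ are $W_{L:2}^\T G$ and $GW_{L-1:1}^\T$. They vanish, so $P^\T G=0$ and $GP^\T=0$. The nonzero singular values of $Y$ are therefore those of $P$ together with those of $G$.

Put $\sigma=\sigma_r(P)$ and $n=\min(m,r)$. Since $P$ is not optimal, $\|G\|>\sigma$. Any singular value of $Y$ above $\|G\|$ belongs to $P$, so there are fewer than $r$ of them. There are also fewer than $m$, because $\|G\|$ is itself a nonzero singular value of $Y$. Hence $\sigma\le\lambda_n\le\|G\|$. Both $\sigma$ and $\|G\|$ lie in $\{0,\lambda_1,\dots,\lambda_m\}$, so $\|G\|-\sigma\ge\delta$.

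Take a chain with the smallest parameter $x$, and let $c=(1+x)^{(L-2)/2}\ge1$. The product of its weights is $cx=\sigma$. Choose unit vectors with $u^\T Gv=-\|G\|$. Set $\Delta_1=z_1v^\T$, $\Delta_L=uz_{L-1}^\T$, and all other $\Delta_l=0$. The product of $W+\tau\Delta$ is
\[
P+\tau c\sqrt x\,(z_Lv^\T+uz_0^\T)+\tau^2c\,uv^\T .
\]
If $x>0$, then $z_L\perp u$. So, whether or not $x=0$,
\[
\nabla^2f(W)[\Delta]=2c^2x-2c\|G\|=-2c(\|G\|-\sigma)\le-\delta\|\Delta\|_F^2 .
\]
Lemma~\ref{lem:transfer} now gives $\lambda_{\min}(\nabla^2g(W))\le-\delta$.

To return to the original coordinates, replace the first component $\Delta_1$ of a direction by $\Delta_1\Sigma^{-1}U^\T$. This preserves the value of the Hessian form and multiplies the squared norm of the direction by at most $\max\{1,\sigma_{d_0'}(X)^{-2}\}$. This proves \eqref{eq:curv}. \qed

\section{Conclusion}

A scalar shift of the balancing regularizer never changes the optimal outputs of a linear network and never creates a critical point. For the squared error, the non-strict saddles that it leaves are determined by the widths, the ranks of $X$ and $YX^\T$, and the set of lowest layers. If only outer layers are lowest, none remain.

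We have bounded the curvature at saddles but not the number of iterations, and the admissible step size in Corollary~\ref{cor} may be very small for deep networks. It remains open whether the shift gives a running time polynomial in the depth. It would also be of interest to find the analogue of \eqref{eq:criterion} for shifts that are not multiples of the identity.

\appendix

\section{Proof of Lemma~\ref{lem:strands}}\label{app:strands}

By \eqref{eq:derivs}, we have $W_lR_{l-1}=R_lW_l$ for $l\in[L]$. We construct orthonormal bases from left to right, so that the basis of space $l$ diagonalizes $R_l$ and, if $l<L$, also $W_{l+1}^\T W_{l+1}$. Since $R_0=0$, we can start with any orthonormal eigenbasis of $W_1^\T W_1$.

Suppose that the basis of space $l-1$ has been chosen. For each of its vectors $z$ with $w=\|W_lz\|>0$, put $z'=W_lz/w$. These vectors $z'$ form an orthonormal basis of the range of $W_l$ and satisfy $W_l^\T z'=wz$. Each $z'$ is an eigenvector of $R_l$, with the eigenvalue that $z$ has for $R_{l-1}$. Since $R_l$ is symmetric, we can complete the basis with eigenvectors of $R_l$ in $\ker W_l^\T$. The resulting basis diagonalizes $R_l$ and $W_lW_l^\T$. If $l<L$, the definition of $R_l$ shows that it also diagonalizes $W_{l+1}^\T W_{l+1}$.

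The links $z\mapsto z'$ partition the basis vectors into strands. Along each strand the eigenvalue of $R_l$ is a constant, which we call $-\gamma$. It is zero if the strand meets space $0$ or space $L$. Put $w_a=w_b=0$. For $a\le l<b$ and $1\le l\le L-1$, evaluating $z_l^\T R_lz_l$ gives
\[
(h_{l+1}-w_{l+1}^2)-(h_l-w_l^2)=\gamma .
\]
So on $[a,b]\cap[L]$, the numbers $h_l-w_l^2$ are the values of an affine function with slope $\gamma$. \qed

\section{Proof of Lemma~\ref{lem:conflict}}\label{app:conflict}

Write $z_l,w_l$ for the first strand and $z_l',w_l'$ for the second. Note that $1\le a'\le b\le L$. Define
\[
\Delta_l=c_l\,z_l'z_{l-1}^\T\quad(a'\le l\le b),\qquad c_{a'}=1,\qquad c_{l+1}=c_l\,w_l/w'_{l+1}\quad(a'\le l<b),
\]
and let all other $\Delta_l$ be zero. For $a'\le l<b$, we have
\[
\Delta_lW_l^\T=c_lw_l\,z_l'z_l^\T=c_{l+1}w'_{l+1}\,z_l'z_l^\T=W_{l+1}^\T\Delta_{l+1}.
\]
For all other $l$ both sides vanish, because $W_bz_{b-1}=0$ and $W_{a'}^\T z'_{a'}=0$. Hence $\Delta\in\cN$. By Lemma~\ref{lem:strands}, $\cR\Delta=(\gamma'-\gamma)\Delta$, and \eqref{eq:normal} gives the stated curvature.

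To compute the product of $W+\tau\Delta$, follow each basis vector of space $0$ through the network. If it does not lie on the first strand, its successive images stay on its own strand, where $\Delta$ vanishes. Its output is therefore unchanged. If it lies on the first strand, then $a=0$, so $\gamma'<\gamma=0$, and hence $b<b'\le L$. Its images stay in the span of the two strands, and neither strand reaches space $L$. Its output is then zero for all $\tau$. \qed

\section{Proof of Lemma~\ref{lem:levels}}\label{app:levels}

\emph{Levels.} The \emph{support} of a strand of type $(a,b)$ is $\{a,\dots,b-1\}$. Suppose that two supports overlap without being nested, say $a<a'<b<b'$. Let $\phi$ and $\psi$ be the affine functions of the two strands. By \eqref{eq:chord},
\[
\phi(a')<h_{a'}=\psi(a'),\qquad \phi(b)=h_b>\psi(b).
\]
So $\phi$ has the larger slope, which is a conflict. Hence any two supports are nested or disjoint.

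List the strands in order of decreasing length, breaking ties arbitrarily. The \emph{level} of a strand is one plus the number of earlier strands whose supports contain its support. An earlier support that meets it must contain it. Therefore the $d_l$ strands through space $l$ have levels $1,\dots,d_l$, and the supports at level $\nu$ partition $\{l:d_l\ge\nu\}$.

Let $\{\alpha,\dots,\beta-1\}$ be a maximal run of consecutive integers in this set. The affine functions of the level-$\nu$ strands on the run join to form a function $\Phi$ on $[\alpha,\beta]$. It is continuous, because consecutive strands of types $(a,b)$ and $(b,b')$ both take the value $h_b$ at $b$. It is convex, because these strands are not in conflict. By \eqref{eq:chord}, $\Phi(l)\le h_l$ on $[\alpha,\beta]\cap[L]$, with equality exactly at the ends of these strands. If $\alpha=0$, the first slope is zero, so $\Phi$ is nondecreasing. Similarly, $\Phi$ is nonincreasing if $\beta=L+1$.

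\emph{Levels $\nu\le r$.} Here $[\alpha,\beta]=[0,L+1]$, so $\Phi$ is a constant $h_{\min}-x$ with $x\ge0$. If $x>0$, the level consists of one full strand. If $x=0$, it is cut exactly at the layers in $S$. In both cases \eqref{eq:chord} shows that its vectors form a chain. Every full strand passes through a space of dimension $r$, so its level is at most $r$. This proves (a).

\emph{Levels $\nu>r$.} The runs depend only on the widths. Let $\Psi$ be the function for the same level and run at another conflict-free critical point. Consider a piece of $\Phi$, which comes from a non-full strand of type $(a,b)$.
\begin{itemize}
\item If $a,b\in[L]$, then $\Psi\le h=\Phi$ at $a$ and $b$. Convexity gives $\Psi\le\Phi$ on $[a,b]$.
\item If $a=0$, then $b\le L$ and $\Psi$ is nondecreasing. So $\Psi\le\Psi(b)\le h_b=\Phi$ on $[a,b]$.
\item If $b=L+1$, then $a\ge1$ and $\Psi$ is nonincreasing. So $\Psi\le\Psi(a)\le h_a=\Phi$ on $[a,b]$.
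\end{itemize}
Thus $\Psi\le\Phi$, and by symmetry $\Psi=\Phi$.

By Lemma~\ref{lem:strands}, $\|R_l\|_F^2$ is the sum of the squared slopes on $[l,l+1]$ over the levels $\nu\le d_l$. These slopes are zero for $\nu\le r$ and are uniquely determined for $\nu>r$. Hence $\rho$ has the same value at all conflict-free critical points.

\emph{Proof of (b).} The function $\phi$ of a non-full strand either interpolates two heights or is constant and equal to a height. Hence $\phi\ge h_{\min}$, and $a<l<b$ implies $h_l>\phi(l)\ge h_{\min}$.

\emph{Proof of (c).} Let $\nu\le\min(d_0,\dots,d_{s-1})$. The first run at level $\nu$ has $\alpha=0$ and $\beta\ge s$. Let $(0,b)$ be the type of its first strand. If $b<s$, then $h_b=\Phi(b)\le\Phi(s)\le h_s$, which contradicts $s=\min S$. So this strand joins space $0$ to space $s-1$. It follows that $W_{s-1:1}$ has the largest possible rank, $\min(d_0,\dots,d_{s-1})$.

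Likewise, let $\nu\le\min(d_t,\dots,d_L)$, and let $(a,L+1)$ be the type of the last strand at level $\nu$. If $a>t$, then $h_a=\Phi(a)\le\Phi(t)\le h_t$, which contradicts $t=\max S$. So $W_{L:t+1}$ has rank $\min(d_t,\dots,d_L)$. \qed

\section{Proof of Lemma~\ref{lem:outputs}}\label{app:outputs}

By Theorem~\ref{thm:select}(iii), we must describe the second-order critical points of $f$ that lie in $\cM$.

\emph{The Hessian of $f$.} For $i,j\in[L]$, put $K_{ij}=W_{L:j+1}^\T GW_{i-1:1}^\T$. Then $\nabla_{W_l}f=K_{ll}$ and
\begin{equation}\label{eq:H1}
\nabla^2f(W)[\Delta]=\nabla^2\ell(P)[T]+2\sum_{i<j}\langle K_{ij},\Delta_jW_{j-1:i+1}\Delta_i\rangle,
\qquad T=\sum_lW_{L:l+1}\Delta_lW_{l-1:1}.
\end{equation}
Let $W\in\cM$. In each strand basis, list the $k$ full strands first, in a common order. Then $W_l=\diag(D_l,E_l)$, where $D_l$ is a positive diagonal $k\times k$ matrix. Blocks may be empty. By Lemma~\ref{lem:levels}(b),
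\begin{equation}\label{eq:Ezero}
E_l=0\qquad(l\in S).
\end{equation}
Hence $P=\diag(D,0)$ with $D=D_{L:1}$. We denote blocks by superscripts.

Suppose that $\nabla f(W)=0$. From $K_{11}=0$ and $K_{LL}=0$ we get $P^\T G=0$ and $GP^\T=0$. So $G$, and with it each $K_{ij}$, is supported on its $22$ block. Moreover, $K_{ij}=W_{i:j+1}^\T K_{ii}=0$ for $j\le i$. We have
\[
T^{21}=\sum_jE_{L:j+1}\Delta_j^{21}D_{j-1:1},\qquad T^{12}=\sum_iD_{L:i+1}\Delta_i^{12}E_{i-1:1},
\]
and $D_{j-1:1}D^{-1}D_{L:i+1}=D_{j-1:i+1}$ for $i<j$. Therefore
\[
\langle G,TP^+T\rangle=\langle G^{22},T^{21}D^{-1}T^{12}\rangle=\sum_{i<j}\langle K_{ij}^{22},\Delta_j^{21}D_{j-1:i+1}\Delta_i^{12}\rangle .
\]
Substituting this into \eqref{eq:H1} gives
\begin{equation}\label{eq:H2}
\nabla^2f(W)[\Delta]=Q(T)+2\sum_{i<j}\langle K_{ij}^{22},\Delta_j^{22}E_{j-1:i+1}\Delta_i^{22}\rangle .
\end{equation}
We abbreviate $C=W_{s-1:1}$ and $A=W_{L:t+1}$. By Lemma~\ref{lem:levels}(c), $\dim\ker C=p$ and $\dim\ker A^\T=q$.

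\emph{Necessity.} Let $W\in\cM$ be second-order critical for $f$. Every $T$ with $T^{22}=0$ arises from a direction whose only nonzero blocks are $\Delta_1^{11}$, $\Delta_1^{12}$ and $\Delta_L^{21}$. For such a direction the sum in \eqref{eq:H2} vanishes. Hence $P$ is rank-stationary.

Now suppose that $k<r$. Some chain then has $x=0$, and its weights vanish exactly on $S$. Let $i<j$ be such that $S$ contains $i$ or $j$ and has no element strictly between them. We claim that $K_{ij}=0$. Take $\Delta_i=z_iv^\T$, $\Delta_j=uz_{j-1}^\T$ and all other $\Delta_l=0$, where $u$ and $v$ are arbitrary. By \eqref{eq:H1},
\[
0\le\nabla^2\ell(P)[T]+2\Big(\prod_{i<l<j}w_l\Big)u^\T K_{ij}v ,
\]
and the product in parentheses is positive. If $i\in S$, then $z_{j-1}^\T W_{j-1:1}=0$, so $T$ does not depend on $u$. If $j\in S$, then $W_{L:i+1}z_i=0$, so $T$ does not depend on $v$. The right side is thus a nonnegative affine function of $u$ or of $v$. Its linear part must vanish, which proves the claim.

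If $|S|=2$, the claim gives $K_{st}=A^\T GC^\T=0$. Sylvester's rank inequality then gives $\rank G\le p+q$. If $|S|=1$, then $K_{sL}=GC^\T$ and $K_{1s}=A^\T G$ both vanish, either by the claim or, when the two indices coincide, because they are partial gradients. Hence $\rank G\le\min(p,q)$. If $|S|\ge3$, there is nothing to prove.

\emph{Sufficiency.} Assume \eqref{eq:outputs}. By Theorem~\ref{thm:select}(i), some $W\in\cM$ has product $P$. Since $P$ is rank-stationary, $K_{ij}=\diag(0,E_{L:j+1}^\T G^{22}E_{i-1:1}^\T)$. We will arrange that
\begin{equation}\label{eq:tight}
\text{for all }i\le j:\qquad K_{ij}=0,\quad\text{or}\quad i<j\text{ and }E_{j-1:i+1}=0 .
\end{equation}

If $k=r$, choose a space $b$ with $d_b=r$. Its second block has dimension zero. If $b<i$ or $b\ge j$, this forces $K_{ij}=0$. If $i\le b<j$, it forces $E_{j-1:i+1}=0$. So \eqref{eq:tight} holds.

If $k<r$, then $\rank G\le\kappa$. By \eqref{eq:Ezero}, condition \eqref{eq:tight} holds at every point of $\cM$ with product $P$ for each pair with $S\not\subseteq\{i,j\}$. This settles the case $|S|\ge3$. For the other cases, note that the row space of $G$ lies in $\ker P$ and its column space lies in $\ker P^\T$. End rotations move $\ker C$ to any $p$-dimensional subspace of $\ker P$ and, independently, move $\ker A^\T$ to any $q$-dimensional subspace of $\ker P^\T$.
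\begin{itemize}
\item If $|S|=2$, write $G=\sum_\nu u_\nu v_\nu^\T$ using an SVD, with at most $p+q$ terms. Rotate so that $v_\nu\in\ker C$ for $\nu\le p$ and $u_\nu\in\ker A^\T$ for $\nu>p$. Then $K_{st}=A^\T GC^\T=0$.
\item If $|S|=1$, then $\rank G\le\min(p,q)$. Rotate so that $GC^\T=0$ and $A^\T G=0$. Then $K_{ij}=0$ whenever $i=s$ or $j=s$.
\end{itemize}

By \eqref{eq:tight}, $\nabla f(W)=0$, and \eqref{eq:H2} reduces to $\nabla^2f(W)[\Delta]=Q(T)$. If $|S|\ge2$, then $T^{22}=\sum_lE_{L:l+1}\Delta_l^{22}E_{l-1:1}=0$ by \eqref{eq:Ezero}, so $Q(T)\ge0$. For the squared error, the block $T^{22}$ contributes only $\|T^{22}\|_F^2$ to $Q(T)$, so again $Q(T)\ge0$. Thus $W$ is second-order critical for $f$, and hence for $g$. \qed

\end{document}
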